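# Almost-Everywhere Well-Posedness of Strictly Feasible Optimization-Based Controllers with Actuator or Sensor Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safe stabilizing controllers for uncertain systems are often computed from convex programs. They need not be locally Lipschitz, even when the constraints are strictly feasible. We prove that they nevertheless give a well-posed closed loop from almost every initial condition once the loop contains actuator or sensor dynamics, however fast. We assume a strongly convex cost, strict feasibility, and uniformly smooth dependence on coefficients that are differences of convex functions of the state. No rank condition is needed, and there may be infinitely many constraints. The solution is unique, deviates at most linearly under small measurement errors, and is differentiable in the initial condition. For the minimum-norm controller with $m$ inputs and $p$ strictly feasible second-order cone constraints with Lipschitz coefficients, we also show that the worst-case pointwise Hölder exponent is $2^d/(2^{d+1}-1)$, where $d=\min\{p,m-1\}$. This corrects a point-Lipschitz claim in the literature.

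## 1 Introduction

A common way to enforce safety and stability is to solve, at each state, a convex program whose constraints come from a control Lyapunov function (CLF) and a control barrier function (CBF). The designer can often certify that these constraints are strictly feasible. This does not make the controller locally Lipschitz, so classical theory does not guarantee that the closed loop has a unique trajectory, or that a digital implementation follows it. The usual remedies are to assume rank conditions at the unknown optimizer or to replace the controller. Here we ask what holds for the unmodified controller under strict feasibility alone.

*Literature Review:* The CLF and CBF conditions of a known control-affine system define a quadratic program (Ames et al., 2017). Under worst-case or Gaussian process (GP) uncertainty they become second-order cone constraints (SOCCs) (Long et al., 2022; Castañeda et al., 2021). Mestres and Cortés (2023) give conditions for their strict feasibility. They also state that the minimum-norm controller is then point-Lipschitz, and locally Lipschitz under a linear independence condition.

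For finitely many smooth constraints, a constant rank condition can replace linear independence (Ralph and Dempe, 1995), but strict feasibility alone does not give local Lipschitzness (Robinson, 1982). In that setting, Mestres, Allibhoy and Cortés (2023) establish point-Lipschitz and Hölder continuity, exhibit a closed loop with several solutions, and obtain uniqueness in special cases. For infinitely many constraints, Cohen et al. (2026) prove continuity. Other works construct different, smooth controllers (Mestres, Cortés and Sontag, 2025; Ong et al., 2026).

Two results from analysis are closest to our method. Ross and Witt Nyström (2018) prove that minimizers of certain jointly semiconvex functions are point-Lipschitz almost everywhere. We use the same joint convexity, but need an integrability bound on the point-Lipschitz constant. Building on DiPerna and Lions (1989), Caravenna and Crippa (2018) prove almost-everywhere uniqueness of trajectories for Sobolev vector fields whose exponent exceeds the dimension. We borrow their comparison of an arbitrary trajectory with a well-behaved one. Their theorem does not cover our controllers (Section 7), and its conclusion fails for general Sobolev fields with exponent below the dimension (Bruè et al., 2021).

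*Statement of Contributions:* We consider strictly feasible, strongly convex programs under assumptions (A1)–(A3) below. Our first contribution is an inequality that characterizes their solution maps, locally and up to one auxiliary input. We deduce that the point-Lipschitz constant lies locally in weak $L^2$, with a sharp exponent.

Our second and main contribution is Theorem 5.1. If the controller's output passes through locally Lipschitz dynamics before it affects the derivative of the controller's argument, then the closed loop is well posed from almost every initial condition. Examples show that neither this structural hypothesis nor the word "almost" can be dropped.

Our third contribution is the sharp pointwise Hölder exponent of the minimum-norm controller for strictly feasible SOCCs with Lipschitz coefficients. For two constraints and at least three inputs it is $4/7$.

## 2 Preliminaries

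### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean norm, $\mathcal B_r(x)$ for an open ball, $|E|$ for Lebesgue measure, and $\mathbf 1_E$ for an indicator function. The constant $C$ may change from line to line. A map $k$ is *point-Lipschitz* at $x$ if $\|k(y)-k(x)\|\le C\|y-x\|$ for all $y$ near $x$. Stepanov's theorem states that a map is differentiable at almost every point where it is point-Lipschitz. Solutions of differential equations are absolutely continuous and run forward in time.

### 2.2 Safe Stabilization with Second-Order Cone Constraints

Consider $\dot x=f(x)+g(x)u$, with $x\in\mathbb R^n$, $u\in\mathbb R^m$, and $f,g$ locally Lipschitz but not known exactly. Let $V,h$ be continuously differentiable, with $V$ positive definite and proper, and let $\mathcal C=\{h\ge0\}$ be the safe set. The CLF and CBF inequalities are

$$\nabla V^T(f+gu)\le -W,\qquad \nabla h^T(f+gu)\ge-\alpha(h),\tag{1}$$

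where $W$ is continuous and positive definite and $\alpha$ is a locally Lipschitz class $\mathcal K$ function. The uncertainty models of Mestres and Cortés (2023) supply SOCCs

$$\|Q_i(x)u+r_i(x)\|\le b_i(x)u+c_i(x),\qquad i=1,\dots,p,\tag{2}$$

that imply (1), either surely or with a prescribed probability. The *minimum-norm controller* minimizes $\frac12\|u\|^2$ subject to (2). The constraints are *strictly compatible* at $x$ if some $u$ satisfies all of them strictly.

### 2.3 Differences of Convex Functions

A map is *DC* if each component is locally a difference of two convex functions. DC maps are locally Lipschitz, and compositions of DC maps are DC (Hartman, 1959). The class therefore contains maps with locally Lipschitz derivative, norms, distances to finite data sets, and ReLU networks. It is closed under sums, products, and finite maxima and minima.

The worst-case coefficients in (2) involve norms and are generally not differentiable. They are DC whenever the estimates, the error bounds, $W$ and $\alpha$ are DC. Discontinuous estimates are not covered.

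## 3 Problem Statement

On an open set $\Omega\subseteq\mathbb R^n$, consider

$$u^*(x)=\arg\min_{u\in\mathbb R^m}J(\theta(x),u)\quad\text{s.t.}\quad q_i(\theta(x),u)\le0,\ \ i\in\mathcal I,\tag{3}$$

where $\mathcal I$ is any nonempty index set. We assume the following.

**(A1)** The functions $J,q_i:\mathbb R^N\times\mathbb R^m\to\mathbb R$ are differentiable. On each bounded set, their values, their gradients, and the Lipschitz constants of their gradients are bounded uniformly in $i$. Each $q_i$ is convex in $u$, and $J$ is $\mu$-strongly convex in $u$ for some $\mu>0$.

**(A2)** The coefficient map $\theta:\Omega\to\mathbb R^N$ is DC.

**(A3)** For each $x\in\Omega$ there is $\hat u$ with $\sup_i q_i(\theta(x),\hat u)<0$.

Strictly compatible SOCCs with DC coefficients are a special case. Let $\theta$ list the entries of $Q_i,r_i,b_i,c_i$, and use the constraints $v^T(Q_iu+r_i)-b_iu-c_i\le0$, indexed by $i$ and $\|v\|\le1$.

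The closed loop has state $z=(x,w)\in\mathcal O:=\Omega\times\mathbb R^l$ and dynamics

$$\dot x=F(x,w),\qquad \dot w=H(x,w,u),\qquad u=u^*(x),\tag{4}$$

with $F,H$ locally Lipschitz. The only structural requirement is that $F$ does not depend on $u$. The basic example is a plant with actuator lag $\tau>0$,

$$\dot x=f(x)+g(x)w,\qquad \tau\dot w=u^*(x)-w.\tag{5}$$

Higher-order and rate-limited actuators also have the form (4). So does a plant $\dot w=f(w)+g(w)u^*(x)$ observed through a filter $\tau\dot x=w-x$.

Our goals are to (i) identify the regularity that (A1)–(A3) impose on $u^*$, (ii) decide whether it makes (4) well posed, and (iii) determine how irregular the minimum-norm controller for (2) can be at a single point.

## 4 Regularity of Optimization-Based Controllers

We begin with the property that takes the place of Lipschitz continuity.

**Definition 4.1** *(Convex domination):* A map $k$ is *convexly dominated* on an open ball $U\subset\mathbb R^n$ if there are $\phi:U\to\mathbb R$ and a bounded $\xi:U\to\mathbb R^n$ such that

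$$\|k(y)-k(x)\|^2\le\phi(y)-\phi(x)-\xi(x)^T(y-x)\quad\text{for all }x,y\in U.\tag{6}$$

It is *locally convexly dominated* on $\Omega$ if every point of $\Omega$ lies in such a ball.

By (6), $\phi$ is convex and Lipschitz, and $\xi(x)$ is a subgradient of $\phi$ at $x$. Exchanging $x$ and $y$ and adding gives

$$\|k(y)-k(x)\|^2\le(\xi(y)-\xi(x))^T(y-x).\tag{7}$$

In particular, $k$ is continuous.

**Theorem 4.2** *(Characterization of optimization-based controllers):*

(i) Under (A1)–(A3), $u^*$ is locally convexly dominated on $\Omega$.

(ii) Conversely, let $k:U\to\mathbb R^m$ be convexly dominated on a ball $U$. Then there is $k_0:U\to\mathbb R$ such that $(k_0,k)$ solves a program (3) satisfying (A1)–(A3) on $U$. This program has $\theta(x)=x$, cost $\frac12\|u\|^2$, and infinitely many constraints, all affine in $(x,u)$.

**Proof.** (i) We first treat $\theta$ as the independent variable and denote the minimizer by $k(\theta)$. The function $\psi=\sup_iq_i$ is locally Lipschitz and convex in $u$. Given $\bar\theta\in\theta(\Omega)$, choose a ball $\Theta\ni\bar\theta$, a point $\hat u$, and $\sigma>0$ with $\psi(\theta,\hat u)\le-\sigma$ on $\Theta$. By strong convexity, $k(\Theta)$ lies in a ball $\mathcal B$. Hence there is $\kappa>0$ with $J(\theta,\hat u)-J(\theta,k(\theta))\le\kappa\sigma$ on $\Theta$.

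If $s=\psi(\theta,u)>0$, then $(\sigma u+s\hat u)/(\sigma+s)$ is feasible. Convexity of $J$ in $u$ then gives $J(\theta,k(\theta))\le J(\theta,u)+\kappa s$. Therefore $k(\theta)$ minimizes, without constraints,

$$\Psi=J+\kappa\max\{\psi,0\}=\sup\big(\{J\}\cup\{J+\kappa q_i:i\in\mathcal I\}\big).$$

Every function $G$ in this supremum is $\mu$-strongly convex in $u$. Its gradient is $\Lambda$-Lipschitz on $\Theta\times\mathcal B$, with a common $\Lambda$. Writing $\Delta$ for increments between two points of this set,

$$
\begin{aligned}
(\Delta\nabla G)^T(\Delta\theta,\Delta u)&\ge\mu\|\Delta u\|^2-2\Lambda\|\Delta\theta\|\|\Delta u\|-\Lambda\|\Delta\theta\|^2\\
&\ge\tfrac\mu2\|\Delta u\|^2-C_1\|\Delta\theta\|^2,
\end{aligned}
$$

where $C_1=\Lambda+2\Lambda^2/\mu$. Thus each $G+\frac{C_1}2\|\theta\|^2-\frac\mu4\|u\|^2$ is jointly convex, and the same holds with $\Psi$ in place of $G$. Set

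$$\phi(\theta)=\tfrac4\mu\min_{u}\Big(\Psi(\theta,u)+\tfrac{C_1}2\|\theta\|^2\Big).$$

For $t\in(0,1)$, testing the minimum at $(1-t)k(\theta)+tk(\theta')$ yields

$$\phi((1-t)\theta+t\theta')\le(1-t)\phi(\theta)+t\phi(\theta')-t(1-t)\|k(\theta')-k(\theta)\|^2.$$

So $\phi$ is convex. For a subgradient $\xi(\theta)$, the left side is at least $\phi(\theta)+t\,\xi(\theta)^T(\theta'-\theta)$. Subtracting $\phi(\theta)$, dividing by $t$, and letting $t\to0$ proves (6) for $k$. After shrinking $\Theta$, we have $\|\xi\|\le P$ for some $P$.

We now compose with $\theta(\cdot)$. Take a small ball $U$ with $\theta(U)\subset\Theta$ on which $\theta_j=\theta_j^+-\theta_j^-$, with $\theta_j^\pm$ convex and Lipschitz. Let $\chi=\sum_j(\theta_j^++\theta_j^-)$. For fixed $x$, the function

$$y\mapsto\xi(\theta(x))^T\theta(y)+P\chi(y)$$

is convex, with a Lipschitz constant independent of $x$. Let $\tilde\xi(x)$ be a subgradient of it at $x$. Combining its subgradient inequality with (6) for $k$ shows that $u^*=k\circ\theta$ satisfies (6) with $\phi\circ\theta+P\chi$ and $\tilde\xi$.

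(ii) For a large constant $R$, define

$$\Phi(x)=\phi(x)+\|x\|^2+R,\qquad k_0=(2\Phi-\|k\|^2)^{1/2},\qquad \bar k=(k_0,k).$$

Since $k$ is bounded and $\phi$ is Lipschitz, $|\Delta k_0|\le C(\|\Delta x\|+\|\Delta k\|)/\inf k_0$, with $C$ independent of $R$. Choose $R$ so that $k_0\ge1$ and $|\Delta k_0|^2\le\|\Delta x\|^2+\|\Delta k\|^2$. Then (6) gives

$$\tfrac12\|\bar k(y)-\bar k(x)\|^2\le\Phi(y)-\Phi(x)-(\xi(x)+2x)^T(y-x).$$

Because $\Phi=\frac12\|\bar k\|^2$, this says that $u=\bar k(y)$ satisfies

$$\bar k(x)^T(u-\bar k(x))\ge(\xi(x)+2x)^T(y-x)\quad\text{for every }x\in U.$$

Regard these as constraints at the state $y$, indexed by $x$. They are affine with bounded coefficients. The one with index $x=y$ forces $\|u\|\ge\|\bar k(y)\|$, so $\bar k(y)$ is the minimum-norm feasible point. Finally, $\hat u=(S,0)$ verifies (A3) for large $S$, since $k_0\ge1$. ∎

Domination also holds for nonconvex programs under the standard conditions for strong stability. Kojima (1980) shows that the conditions below yield a continuous, locally unique branch of Karush–Kuhn–Tucker (KKT) points.

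**Proposition 4.3** *(Nonconvex programs):* Let $\mathcal I$ be finite, let $J,q_i$ be twice continuously differentiable, and write $\mathcal L=J+\sum_i\lambda_iq_i$. Let $k(\theta)$ be a continuous branch of KKT points near $\bar\theta$. At $(\bar\theta,k(\bar\theta))$, assume that:

(a) some $v$ satisfies $\nabla_uq_i^Tv<0$ for all active $i$;

(b) for every multiplier $\bar\lambda$, the matrix $\nabla^2_{uu}\mathcal L$ is positive definite on $\{v:\nabla_uq_i^Tv=0\text{ whenever }\bar\lambda_i>0\}$.

Then $k$ is convexly dominated near $\bar\theta$. So is $k\circ\theta$ near $\bar x$, for every DC map with $\theta(\bar x)=\bar\theta$.

**Proof.** Choose a multiplier $\lambda(\theta)$ at each $\theta$. Multiplying the stationarity equation by the vector in (a) shows that $\lambda(\theta)$ is bounded near $\bar\theta$. Let $J^*(\theta)=J(\theta,k(\theta))$ and $\pi(\theta)=\nabla_\theta\mathcal L(\theta,k(\theta),\lambda(\theta))$. It suffices to find an integer $j$ such that the increments from $\theta$ to $\theta'$ satisfy

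$$j^{-1}\|\Delta k\|^2\le\Delta J^*-\pi(\theta)^T\Delta\theta+j\|\Delta\theta\|^2\quad\text{for all }\theta,\theta'\in\mathcal B_{1/j}(\bar\theta).$$

Indeed, (6) then holds with $\phi=jJ^*+j^2\|\theta\|^2$, and composition is handled as in Theorem 4.2.

Suppose the inequality fails at a pair $\theta_j,\theta_j'$ for every large $j$, and let $D_j=(\Delta\theta,\Delta k)\ne0$. Along a subsequence, $D_j/\|D_j\|$ converges and $\lambda(\theta_j)$ tends to a multiplier $\bar\lambda$ at $\bar\theta$. Expand $\mathcal L(\cdot,\cdot,\lambda(\theta_j))$ to second order. Stationarity and complementarity turn the failed inequality into

$$j\|\Delta\theta\|^2+\sum_i\lambda_i(\theta_j)\,|q_i(\theta_j',k(\theta_j'))|+\tfrac12D_j^T\bar HD_j\le o(\|D_j\|^2),$$

where $\bar H$ is the $(\theta,u)$-Hessian of $\mathcal L$ at $(\bar\theta,k(\bar\theta),\bar\lambda)$.

The first two terms are nonnegative. Hence $D_j/\|D_j\|\to(0,v)$ with $\|v\|=1$ and $v^T\nabla_{uu}^2\mathcal L\,v\le0$. If $\bar\lambda_i>0$, then for large $j$ the function $q_i$ vanishes at the first point of the pair and is $O(\|D_j\|^2)$ at the second. Thus $\nabla_uq_i^Tv=0$, contradicting (b). ∎

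The next estimate connects regularity to dynamics. It bounds the difference quotient by an integrable function of only one of the two points.

**Theorem 4.4** *(Integrability of the point-Lipschitz constant):* Let $k$ be locally convexly dominated on $\Omega$ and let $K\subset\Omega$ be compact. For every sufficiently small $\rho>0$, the function

$$L(x)=\sup_{0<\|v\|<\rho}\frac{\|k(x+v)-k(x)\|}{\|v\|}\in[0,\infty]$$

is lower semicontinuous on $K$, and there is $C$ such that

$$|\{x\in K:L(x)>s\}|\le C/s^2\quad\text{for all }s>0.$$

In particular, $L$ is integrable on $K$.

**Proof.** As a supremum of continuous functions, $L$ is lower semicontinuous. By a finite covering, we may assume that $K\subset\mathcal B_R$, that (6) holds on the concentric ball $\mathcal B_{5R}$, and that $\rho\le R$.

Since $\phi$ is convex, its distributional Laplacian $\nu$ is a nonnegative measure, finite on $\mathcal B_{4R}$. Also $\xi=\nabla\phi$ almost everywhere. Let $\mathcal B_r(y)\subseteq\mathcal B_{4R}$, and integrate (7) over this ball with one point fixed at $y$. The term containing $\xi(y)$ vanishes by symmetry. Integration by parts then gives

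$$
\begin{aligned}
\int_{\mathcal B_r(y)}\|k(v)-k(y)\|^2dv&\le\int_{\mathcal B_r(y)}\nabla\phi(v)^T(v-y)\,dv\\
&=\int_{\mathcal B_r(y)}\frac{r^2-\|v-y\|^2}{2}\,d\nu(v)\le\frac{r^2}2\,\nu(\mathcal B_r(y)).
\end{aligned}\tag{8}
$$

This holds for every center $y$, with no exceptional set.

Now take $x\in K$ and $0<r=\|y-x\|<\rho$, so that $\mathcal B_r(x)\subseteq\mathcal B_{2r}(y)\subseteq\mathcal B_{3r}(x)\subseteq\mathcal B_{4R}$. Integrate

$$\|k(y)-k(x)\|^2\le2\|k(v)-k(x)\|^2+2\|k(v)-k(y)\|^2$$

over $v\in\mathcal B_r(x)$, and apply (8) to $\mathcal B_r(x)$ and $\mathcal B_{2r}(y)$. We obtain

$$\frac{\|k(y)-k(x)\|^2}{r^2}\le5\cdot3^n\,\frac{\nu(\mathcal B_{3r}(x))}{|\mathcal B_{3r}(x)|}.$$

Every $x$ with $L(x)>s$ is therefore the center of a ball $\mathcal B\subseteq\mathcal B_{4R}$ with $|\mathcal B|\le5\cdot3^ns^{-2}\nu(\mathcal B)$. By the Vitali covering lemma, the set of such $x$ has measure at most $5^{n+1}3^ns^{-2}\nu(\mathcal B_{4R})$. ∎

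## 5 Well-Posedness of the Closed-Loop System

For a controller $k$, write $\Gamma(z,u)=(F(x,w),H(x,w,u))$ and $Z(z)=\Gamma(z,k(x))$.

**Theorem 5.1** *(Almost-everywhere well-posedness):* Let $F,H$ be locally Lipschitz and let $k$ be locally convexly dominated on $\Omega$, as is the case for $k=u^*$ under (A1)–(A3). For almost every $z_0\in\mathcal O$, the following hold.

(i) The system $\dot z=Z(z)$, $z(0)=z_0$, has exactly one maximal solution $z:[0,T_{\max})\to\mathcal O$.

(ii) For each $T<T_{\max}$ there are $C,\varepsilon_0>0$, depending on $z_0$ and $T$, with the following property. Let $e_1,e_2$ be measurable, and let $\tilde z=(\tilde x,\tilde w)$ be any solution on $[0,T']\subseteq[0,T]$ of

$$\dot{\tilde z}=\Gamma\big(\tilde z,k(\tilde x+e_1(t))\big)+e_2(t).$$

If $\varepsilon:=\|\tilde z(0)-z_0\|+\|e_1\|_\infty+\|e_2\|_\infty\le\varepsilon_0$, then $\|\tilde z(t)-z(t)\|\le C\varepsilon$ on $[0,T']$.

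(iii) The Jacobian $DZ(z(t))$ exists for almost every $t$ and is integrable on $[0,T]$. Let $\dot S=DZ(z(t))S$ with $S(0)=I$. If $e_1$ and $e_2$ vanish, then

$$\tilde z(t)=z(t)+S(t)(\tilde z(0)-z_0)+o(\varepsilon),$$

uniformly in $t$ and in the choice of $\tilde z$.

The same conclusions hold if $F$ also depends on $u$, provided the distributional divergence of $Z$ is locally bounded below.

**Proof.** *Step 1: Divergence.* The first block of $Z$ is locally Lipschitz in $x$. The second is Lipschitz in $w$, locally uniformly in $(x,w)$, because $k$ is locally bounded and does not depend on $w$. Hence the distributional divergence of $Z$ is locally bounded. From here on we use only the lower bound.

*Step 2: An integrable weight.* Exhaust $\mathcal O$ by increasing open sets $\mathcal O_j$ with compact closures in $\mathcal O$. Apply Theorem 4.4 to the $x$-projection of $\overline{\mathcal O_j}$, and call the resulting function $L_j$. We take its radius $\rho_j$ so small that the closed $\rho_j$-neighborhood of $\overline{\mathcal O_j}$ lies in $\mathcal O$. Since $\Gamma$ is locally Lipschitz, there is $\ell_j$ with

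$$\|\Gamma(\tilde z,k(y))-Z(z)\|\le\ell_j(1+L_j(x))\big(\|\tilde z-z\|+\|y-x\|\big)\tag{9}$$

whenever $z=(x,w)\in\mathcal O_j$, $L_j(x)<\infty$, and $\|\tilde z-z\|,\|y-x\|<\rho_j$.

In particular, $Z$ is point-Lipschitz almost everywhere. By Stepanov's theorem it is differentiable outside a null set $\mathcal N$. Choose open sets $G_i\supseteq\mathcal N$ with $|G_i|\le2^{-i}$, and define on $\mathbb R^{n+l}$

$$\omega_j(z)=\ell_j(1+L_j(x))\mathbf 1_{\mathcal O_j}(z)+\sum_{i\ge1}\mathbf 1_{G_i}(z),$$

where the first term is zero outside $\mathcal O_j$. This function is nonnegative, lower semicontinuous, integrable, and infinite on $\mathcal N$.

*Step 3: One solution along which the weight is integrable.* Let $\chi_j\ge0$ be smooth, compactly supported in $\mathcal O$, and equal to $1$ on $\mathcal O_j$. The field $Y=\chi_jZ$ is continuous and compactly supported, and $\operatorname{div}Y\ge-c$ for some $c\ge0$.

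Take mollifications $Y_a$, $a\in\mathbb N$, converging uniformly to $Y$. They are uniformly bounded and satisfy $\operatorname{div}Y_a\ge-c$. By Liouville's formula, their flows $\Phi^a_t$ have Jacobian determinant at least $e^{-ct}$. Consequently

$$\int\!\!\int_0^j\omega_j(\Phi_t^a(z_0))\,dt\,dz_0\le je^{cj}\int\omega_j .$$

By Fatou's lemma, for almost every $z_0$ the inner integral stays bounded along a subsequence of indices $a$. By the Arzelà–Ascoli theorem, a further subsequence of these trajectories converges uniformly to a solution $\zeta_j$ of $\dot\zeta=Y(\zeta)$, $\zeta(0)=z_0$. Lower semicontinuity and Fatou's lemma give

$$\int_0^j\omega_j(\zeta_j(t))\,dt<\infty.\tag{10}$$

Fix $z_0\in\mathcal O$ outside the union over $j$ of the exceptional null sets.

*Step 4: Uniqueness.* Solutions exist by Peano's theorem. Let $z$ be any solution from $z_0$ on $[0,T]$, and take any $j\ge T$ with $z([0,T])\subset\mathcal O_j$. Let $[0,t_1]$ be the largest initial interval on which $z=\zeta_j$.

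If $t_1<T$, then for a short time after $t_1$ we have $\zeta_j\in\mathcal O_j$ and $\|z-\zeta_j\|<\rho_j$. Applying (9) with base point $\zeta_j$ gives

$$\|z(t)-\zeta_j(t)\|\le2\int_{t_1}^t\omega_j(\zeta_j(s))\,\|z(s)-\zeta_j(s)\|\,ds.$$

By (10) and Grönwall's inequality, the curves agree beyond $t_1$, a contradiction. Thus every solution on $[0,T]$ equals $\zeta_j$ for all large $j$. This proves (i), and also shows that $\Lambda:=\int_0^T\omega_j(z(t))\,dt<\infty$.

*Step 5: Robustness.* Let $\delta=\|\tilde z-z\|$. As long as $\delta+\varepsilon<\rho_j$, inequality (9) gives

$$\delta(t)\le(1+T)\varepsilon+\int_0^t\omega_j(z(s))\,(2\delta(s)+\varepsilon)\,ds.$$

Hence $\delta\le C\varepsilon$ with $C=(1+T+\Lambda)e^{2\Lambda}$. If $\varepsilon_0<\rho_j/(C+1)$, the condition $\delta+\varepsilon<\rho_j$ persists on $[0,T']$ by continuity. This proves (ii).

*Step 6: Differentiability.* Since $\Lambda<\infty$, we have $z(t)\notin\mathcal N$ for almost every $t$. At those times, $\|DZ(z(t))\|\le2\omega_j(z(t))$ by (9). Define

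$$\beta_\varepsilon(t)=\sup_{0<\|v\|\le C\varepsilon}\frac{\|Z(z(t)+v)-Z(z(t))-DZ(z(t))v\|}{\|v\|}.$$

Then $\beta_\varepsilon(t)\le4\omega_j(z(t))$, and $\beta_\varepsilon\to0$ almost everywhere as $\varepsilon\to0$. Dominated convergence gives $\int_0^T\beta_\varepsilon\to0$. By (ii) and Grönwall's inequality,

$$\|\tilde z(t)-z(t)-S(t)(\tilde z(0)-z_0)\|\le C\varepsilon\,e^{2\Lambda}\int_0^T\beta_\varepsilon,$$

which proves (iii). ∎

**Remark 5.2** *(Digital implementation):* Suppose the input is held over sampling intervals of length at most $T_s$. While $\tilde z$ stays within $\rho_j$ of $z$, its speed is bounded by a constant $M$, so holding amounts to an error $\|e_1\|_\infty\le MT_s$. By (ii), from almost every initial condition the sampled trajectory is within $O(T_s)$ of the continuous one on $[0,T]$. This is the same order as for a Lipschitz controller. •

A lag makes the applied input differ from the computed one. A margin in the SOCCs absorbs this difference. Let

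$$\psi(x,u)=\max_i\big(\|Q_i(x)u+r_i(x)\|-b_i(x)u-c_i(x)\big).$$

**Corollary 5.3** *(Well-posed safe convergence under uncertainty):* Assume that the coefficients in (2) are DC and that (2) implies (1) on $\mathcal C$. Fix $\eta>0$ and $0<v_0<v_1$, and let $\mathcal D=\{x\in\mathcal C:v_0\le V(x)\le v_1\}$. Suppose $\psi(x,u)\le-\eta$ is strictly feasible on an open set containing $\mathcal D$. Let $u^*$ be its minimum-norm controller and fix $R>\max_{\mathcal D}\|u^*\|$.

For all sufficiently small $\tau$, every maximal solution of (5) with

$$h(x_0)>0,\quad v_0<V(x_0)<v_1,\quad\|w_0\|\le R,\quad\psi(x_0,w_0)\le0$$

reaches $\{V=v_0\}$ in finite time and remains in $\mathcal C$ until then. For almost every such initial condition, the conclusions of Theorem 5.1 hold.

**Proof.** For $x\in\mathcal D$ and $\|u\|\le R$, let $M$ bound $\|f+gu\|$ and let $\ell$ be a Lipschitz constant of $\psi$ in $x$. We have

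$$w(t)=e^{-t/\tau}w_0+\int_0^t\tau^{-1}e^{-(t-s)/\tau}u^*(x(s))\,ds,$$

which is a convex combination. While $x$ remains in $\mathcal D$, it follows that $\|w\|\le R$. Jensen's inequality then gives

$$
\begin{aligned}
\psi(x(t),w(t))&\le e^{-t/\tau}\ell Mt+\int_0^t\tau^{-1}e^{-s/\tau}(\ell Ms-\eta)\,ds\\
&=(1-e^{-t/\tau})(\ell M\tau-\eta).
\end{aligned}
$$

If $\ell M\tau\le\eta$, the applied input $w$ satisfies (1). So $h$ stays positive and $\dot V\le-\min_{\mathcal D}W<0$. Hence the solution stays in a compact set until $V=v_0$, which happens in finite time. The last claim follows from Theorems 4.2 and 5.1. ∎

## 6 Sharp Pointwise Regularity of Controllers Satisfying SOCCs

Theorem 4.4 gives point-Lipschitz continuity almost everywhere. We now determine what can happen at the remaining points.

Call a cone *simple* if it is a finite product of zero cones, rays, and second-order cones $\{(\sigma,y):\|y\|\le\sigma\}$. The next lemma is a facial reduction bound of a known type (Luo and Sturm, 2000; Lourenço, 2021). We include a proof because we need the exact exponent.

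**Lemma 6.1** *(Error bound):* Let $\mathcal F$ be a simple cone with $p_0$ second-order factors.

(i) If $y^T\lambda\ge0$ for all $\lambda\in\mathcal F$, then $\mathcal F'=\mathcal F\cap y^\perp$ is simple, and $\operatorname{dist}(\lambda,\mathcal F')\le C(y^T\lambda)^{1/2}$ on bounded subsets of $\mathcal F$. The exponent can be replaced by $1$ if $\mathcal F'$ still has $p_0$ second-order factors.

(ii) Let $\mathcal A$ be an affine set meeting $\mathcal F$. Let $\mathcal Y=\{y:y^T\lambda=0\text{ for all }\lambda\in\mathcal A\}$ and $d\ge\min\{p_0,\dim\mathcal Y\}$. On bounded sets,

$$\operatorname{dist}(\lambda,\mathcal F\cap\mathcal A)\le C\big(\operatorname{dist}(\lambda,\mathcal F)+\operatorname{dist}(\lambda,\mathcal A)\big)^{2^{-d}}.$$

**Proof.** (i) The functional is nonnegative on each factor, so we treat the factors separately. A factor on which it vanishes is unchanged. A factor on which it is positive away from the origin becomes $\{0\}$, and there $\|\lambda_i\|\le Cy_i^T\lambda_i$. In the remaining case, the factor is a second-order cone and $y_i$ is a positive multiple of $(1,-e)$ with $\|e\|=1$. The factor becomes the ray through $(1,e)$. For $\lambda_i=(\sigma,v)$ we then have $\|v-\sigma e\|^2\le2\sigma(\sigma-e^Tv)$.

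(ii) Put $\mathcal F_0=\mathcal F$. If $\mathcal A$ misses the relative interior of $\mathcal F_j$, some hyperplane contains $\mathcal A$ and has that relative interior strictly on one side (Rockafellar, 1970, Theorem 11.2). It supports the cone $\mathcal F_j$, so it passes through the origin. Thus some $y_j\in\mathcal Y$ is nonnegative and not identically zero on $\mathcal F_j$. Set $\mathcal F_{j+1}=\mathcal F_j\cap y_j^\perp$, which has the same intersection with $\mathcal A$.

The $y_j$ are linearly independent, because all earlier ones vanish on $\mathcal F_j$. The procedure therefore stops after at most $\dim\mathcal Y$ steps.

Let $\varepsilon_j=\operatorname{dist}(\lambda,\mathcal F_j)+\operatorname{dist}(\lambda,\mathcal A)$. The projection $\lambda'$ of $\lambda$ onto $\mathcal F_j$ satisfies $y_j^T\lambda'\le C\varepsilon_j$. By (i), $\varepsilon_{j+1}\le C\varepsilon_j^{1/2}$ if a second-order factor is lost, and $\varepsilon_{j+1}\le C\varepsilon_j$ otherwise. The first case occurs at most $d$ times.

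At the final index, the relative interiors of $\mathcal F_j$ and $\mathcal A$ meet. For closed convex sets with this property, the distance to the intersection is at most a constant times the sum of the two distances, on bounded sets (Bauschke et al., 1999). ∎

**Theorem 6.2** *(Sharp pointwise Hölder exponent):* Let $u^*$ be the minimum-norm controller for (2), and write $\gamma_d=2^d/(2^{d+1}-1)$.

(i) Suppose the coefficients are Lipschitz near $\bar x$ and (2) is strictly compatible at $\bar x$. Let $p_0$ be the number of indices with $b_i(\bar x)u^*(\bar x)+c_i(\bar x)=0$, and let $d=\min\{p_0,m-1\}$. Then, for $x$ near $\bar x$,

$$\|u^*(x)-u^*(\bar x)\|\le C\|x-\bar x\|^{\gamma_d}.$$

(ii) Let $p\ge1$, $m\ge2$, and $d=\min\{p,m-1\}$. There are $p$ strictly compatible SOCCs, with coefficients affine in $x\in\mathbb R$, and $c>0$ such that $\|u^*(x)-u^*(0)\|\ge c\,x^{\gamma_d}$ for $0<x<1$.

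**Proof.** (i) Write (2) as $s:=A(x)u+a(x)\in\mathcal K$, where $\mathcal K$ is a product of second-order cones and hence self-dual. There are $\hat u$ and $\sigma>0$ such that, for $x$ near $\bar x$, the closed ball of radius $\sigma$ around $\hat s=A(x)\hat u+a(x)$ lies in $\mathcal K$. So $u=u^*(x)$ has a multiplier $\lambda$ with

$$u=A(x)^T\lambda,\qquad\lambda\in\mathcal K,\qquad\lambda^Ts=0.$$

Both are bounded, since $\|u\|\le\|\hat u\|$ and $\sigma\|\lambda\|\le\lambda^T\hat s=u^T(\hat u-u)$. Bars will denote values at $\bar x$. Let $t=\|x-\bar x\|$.

If $\bar u=0$, then $\bar a\in\mathcal K$. For small $t$, the point $\vartheta\hat u$ with $\vartheta=\|a(x)-\bar a\|/\sigma$ is feasible at $x$. Hence $\|u\|\le Ct$, which suffices.

Assume now that $\bar u\ne0$. The multipliers at $\bar x$ form the set $\mathcal F\cap\mathcal A$, where

$$\mathcal F=\mathcal K\cap\bar s^\perp,\qquad\mathcal A=\{\lambda:\bar A^T\lambda=\bar u\}.$$

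The cone $\mathcal F$ has $p_0$ second-order factors. The space $\mathcal Y=\{\bar Av:v^T\bar u=0\}$ has dimension at most $m-1$. Let $\bar\lambda$ be the point of $\mathcal F\cap\mathcal A$ nearest to $\lambda$, and put

$$\varepsilon=\|u-\bar u\|+(\lambda^T\bar s)^{1/2}+t.$$

We have

$$\bar A^T(\lambda-\bar\lambda)=u-\bar u+O(t),\qquad s-\bar s=\bar A(u-\bar u)+O(t).\tag{11}$$

The first relation gives $\operatorname{dist}(\lambda,\mathcal A)\le C\varepsilon$, and Lemma 6.1(i) gives $\operatorname{dist}(\lambda,\mathcal F)\le C\varepsilon$. By Lemma 6.1(ii), $\|\lambda-\bar\lambda\|\le C\varepsilon^{2^{-d}}$.

Complementarity implies $(\lambda-\bar\lambda)^T(s-\bar s)\le-\lambda^T\bar s$. Substituting (11),

$$\|u-\bar u\|^2+\lambda^T\bar s\le Ct\big(\|u-\bar u\|+\|\lambda-\bar\lambda\|\big).$$

Since $\varepsilon$ is bounded, this gives $\varepsilon^2\le Ct\,\varepsilon^{2^{-d}}$. That is, $\varepsilon\le Ct^{\gamma_d}$.

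(ii) By repeating constraints and leaving inputs unused, it suffices to take $p=d$ and $m=d+1$. Write $u=(1+v_0,v_1,\dots,v_d)$ and impose

$$\|(v_0-v_1,\,2x)\|\le v_0+v_1,\qquad\|(v_0-v_j,\,2v_{j-1})\|\le v_0+v_j\quad(2\le j\le d).$$

These constraints say that $v\ge0$, $x^2\le v_0v_1$, and $v_{j-1}^2\le v_0v_j$. They hold strictly for $v_1=\dots=v_d=1$ and large $v_0$. The cost is $\frac12+v_0+\frac12\|v\|^2$, so $v=0$ is optimal at $x=0$.

Let $0<x<1$ and $\gamma=\gamma_d$. The point

$$v_0=x^{2\gamma},\qquad v_j=v_0(x/v_0)^{2^j}\quad(1\le j\le d)$$

is feasible, and its largest entry is $v_d=x^\gamma$. Comparing costs, the optimizer satisfies $v_0^*\le Cx^{2\gamma}$. Chaining the constraints gives $x^{2^d}\le(v_0^*)^{2^d-1}v_d^*$. Therefore

$$v_d^*\ge c\,x^{2^d-2\gamma(2^d-1)}=c\,x^\gamma.\qquad∎$$

**Remark 6.3** *(Relation to earlier statements):* Part (ii) contradicts the point-Lipschitz assertion in Mestres and Cortés (2023, Proposition 5.4, arXiv version). The proof there applies the Mangasarian–Fromovitz condition to squared SOCCs, but a squared constraint has zero gradient at the vertex of its cone. Part (i) recovers the assertion when $p_0=0$. Failure of point-Lipschitz stability for a single cone is known in optimization (Bonnans and Shapiro, 2000; Gfrerer and Mordukhovich, 2017, Example 6.4), and our case $d=1$ is essentially an example of Bonnans and Shapiro. The contribution here is the matching pair of bounds for all $p$ and $m$. •

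## 7 Examples

We use a two-constraint variant of the example of Robinson (1982) to test the hypotheses. Minimize $\frac12\|u\|^2$ over $u\in\mathbb R^2$ subject to

$$u_1\ge1,\qquad u_1+a(x)u_2\ge1+x_2.$$

For smooth $a$, assumptions (A1)–(A3) hold. If $a\neq0$ and $0\le x_2\le a^2$, the multipliers $1-x_2/a^2$ and $x_2/a^2$ certify that $u^*=(1,x_2/a)$. If $a=0$, then $u_2^*=0$.

*The structural hypothesis cannot be dropped:* Take $a=x_1$ and the loop

$$\dot x_1=1,\qquad\dot x_2=2u_2^*(x),$$

in the spirit of Mestres, Allibhoy and Cortés (2023, Example 4.2). Every parabola $x_2=\vartheta x_1^2$ with $\vartheta\in[0,1]$ is a trajectory, and solutions can switch parabolas at the origin. So every point of the open set $\{x_1<0,\ 0<x_2<x_1^2\}$ has infinitely many solutions. Now insert a lag: $\dot x_2=2w$ and $\tau\dot w=u_2^*-w$. For every $\tau>0$, Theorem 5.1 shows that nonuniqueness is confined to a null set of initial conditions.

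*The exceptional set can be nonempty:* Take $a=x_1^2$ and

$$\dot x_1=1,\qquad\dot x_2=w,\qquad\dot w=12u_2^*(x).$$

This has the form (4). For every $\vartheta\in[0,1]$, the curve $(t,\vartheta t^4,4\vartheta t^3)$ is a solution from the origin.

*The exponent in Theorem 4.4 is sharp:* Take $a=e^{-1/x_1^2}$, extended by zero at $x_1=0$. On $\{0<x_2<a^2\}$ we have $L\ge\partial u_2^*/\partial x_2=1/a$. For $q>2$ and any $r>0$,

$$\int_0^r\!\!\int_0^{a^2}a^{-q}\,dx_2\,dx_1=\int_0^ra^{2-q}\,dx_1=\infty.$$

Thus, even with $C^\infty$ data, neither $L$ nor the derivative of $u^*$ need be locally in $L^q$ for any $q>2$. Uniqueness theorems that require a Sobolev exponent above the dimension therefore do not apply.

## 8 Conclusions

We have shown that, under (A1)–(A3), an optimization-based controller in a loop with actuator or sensor dynamics produces a unique, robust, and differentiable trajectory from almost every initial condition. This holds for as long as the trajectory exists in the region of strict feasibility, and requires no rank condition on the constraints. The underlying property is convex domination, which characterizes these controllers locally, up to one auxiliary input. We have also found the worst-case pointwise exponent of the minimum-norm controller for strictly compatible SOCCs with Lipschitz coefficients. Our robustness constants are not uniform as the lag tends to zero, and we leave open which solutions of the lag-free loop are selected in that limit.
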